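# Weighting by Loss Rank Can Lead to Worse Generalization: on WSGD with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted SGD (WSGD) gives relative weight $r$ to the fraction $q$ of each batch with the smallest losses, and thereby minimizes a distributionally robust loss. We show that it loses the generalization guarantee of SGD on convex, smooth, realizable problems. We consider $m$ examples, fixed $0<q<1$ and $0\le r<1$, and a constant learning rate $\eta\le1$. For $r>0$, a fixed batch size, reshuffled batches and $\eta=1$, we construct a problem in dimension $m+2$ on which WSGD drives every training loss to zero but has constant test loss from the end of the third epoch on. Averaged SGD has test loss $O(1/m)$ after the same three epochs. For $r=0$, larger batches do not help. At every batch size, the worst-case test loss after $T$ steps is of order $\eta$ up to logarithms, provided $\eta\gtrsim\log^2m/m$ and $m\log m/\eta\lesssim T\le m^2$. In this case, a run of at least order $m\log m$ steps needs nearly $m^2$ steps to guarantee the test loss that SGD guarantees after order $m$ steps.

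## 1 Introduction

Supervised learning seeks a parameter $\theta$ with small test loss $R(\theta)=\mathbb E_{z\sim P}\,\ell(z,\theta)$, given an i.i.d. sample $S=(z_1,\dots,z_m)$. Distributionally robust optimization (DRO) replaces the training average by

$$\widehat R_{S,\mathcal P}(\theta)=\sup_{p\in\mathcal P}\sum_{i=1}^m p_i\,\ell(z_i,\theta).$$

The paper *Distributionally Robust Optimization Leads to Better Generalization: on SGD and Beyond*, cited below as [WSGD], minimizes such a loss by reweighting each mini-batch. Its generator $G_1(q,r)$ down-weights the fraction $q$ of the batch with the smallest losses, and the resulting method is called WSGD$(q,r)$. Its generator $G_2(q,r)$ down-weights a random fraction instead. That paper proves uniform generalization bounds for robust losses, and an optimization guarantee for strongly convex losses when $r\ge0$. It also reports higher test accuracy than SGD.

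Can these results be strengthened to a guarantee that WSGD generalizes at least as well as SGD? We study a setting favorable to such a guarantee. Every loss is convex and smooth, and one parameter of bounded norm has zero loss on all examples. There are no outliers for large weights to amplify, and SGD attains test loss $O(1/m)$ in any dimension.

The answer is negative. For fixed $q$ and $r$ and a constant learning rate $\eta\le1$, we prove the following.

- For $0\le r<1$ and batch size $k\lesssim\eta m$, WSGD can have test loss $\Omega(\eta/(k\log^2m))$ at all times after $O(\log m)$ epochs. With reshuffling and $r>0$, three epochs suffice and the logarithms disappear.
- For $r=0$, $k\gtrsim\log^2m$ and $\eta\ge1/m$, it can have test loss $\Omega(\eta/\log^2m)$ at all times after $O(m\log m/\eta)$ steps. This includes the full batch.
- Ranking adds at most $O(\eta)$ to the multi-pass guarantee of SGD, and $G_2$ keeps that guarantee up to a constant factor. The lower bounds are therefore tight in the two ranges given in Corollary 1.

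## 2 Related Work

Kawaguchi & Lu (2020) study the case $r=0$ under the name ordered SGD, and give optimization rates and a Rademacher bound. Levy et al. (2020) and Mehta et al. (2023) analyze the bias and complexity of related mini-batch estimators. These results do not determine the test loss of the particular empirical minimizer that the algorithm selects.

Hardt et al. (2016) show that SGD is stable on smooth convex losses. Lei & Ying (2020) and Schliserman & Koren (2022) obtain fast rates in realizable problems. Nikolakakis et al. (2025) cover general data-independent batch schedules, and Bassily et al. (2020) treat nonsmooth losses. Our upper bound combines these techniques, and its SGD part is essentially known.

For nonsmooth losses, gradient descent can overfit (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024). The closest result is that of Vansover-Hager et al. (2025), where SGD overfits in its second epoch. We take from these works the plan of recording the sample in the iterate and then steering toward a bad empirical minimizer of the kind built by Feldman (2016). A coordinate that counts steps appears in Sekhari et al. (2021). The earlier steering uses kinks in the individual losses. Our losses have no kinks, so all steering must pass through the sorting of the batch. The two mechanisms that do this are the new part of our constructions.

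Schliserman et al. (2025) show that sharpness-aware methods can overfit smooth realizable problems. Those methods evaluate gradients at perturbed parameters, whereas WSGD only takes convex combinations of the ordinary gradients. To our knowledge, no separation from SGD was known for rank weighting in this setting.

## 3 Notation and Preliminaries

**Definition 1.** *A problem is admissible if every $\ell(z,\cdot):\mathbb R^d\to\mathbb R_+$ is convex and 1-smooth (its gradient is 1-Lipschitz), and some $\theta^*$ with $\|\theta^*\|\le1$ has $\ell(z,\theta^*)=0$ for all $z$.*

All algorithms start at $\theta_0=0$ and perform

$$\theta_{t+1}=\theta_t-\eta\sum_{i\in B_t}p_{t,i}\nabla\ell(z_i,\theta_t),\qquad 0<\eta\le1. \tag{1}$$

The batches have size $k\le m$ and are independent of $S$. They are either *independent* uniform subsets, or *reshuffled*. In the latter case $k$ divides $m$, and each epoch traverses a new uniform permutation.

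Fix $0<q<1$ and $0\le r<1$, and assume throughout that $qk$ is an integer. SGD uses $p_{t,i}=1/k$. WSGD gives weight $r$ to the $qk$ smallest losses of the batch and weight 1 to the rest, and then normalizes. Ties are broken by index. The generator $G_2$ assigns the same weights in a uniformly random order. In all cases

$$p_{t,i}\le w:=\frac1{(1-q)k}.$$

The iterates stay in the unit ball around $\theta^*$ (Lemma 1). There the losses take values in $[0,1]$, as [WSGD] assumes. We write $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$.

**Definition 2.** *The worst-case test loss $\mathcal E(\eta,T)$ is the supremum of $\mathbb ER(\bar\theta_T)$ for WSGD over all admissible problems, in all dimensions.*

The positive constants $c,C$ depend only on $q,r$ and may change between occurrences. We assume $m\ge C$. Finally, let

$$E=\begin{cases}1&\text{for reshuffled batches with }r>0,\\ \lceil\ln(100m)/(1-q)\rceil&\text{otherwise,}\end{cases}\qquad T_1=E\lceil m/k\rceil .$$

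## 4 Overfitting of WSGD

On every admissible problem, WSGD converges almost surely to a point where all training losses vanish (Lemma 1). Thus $\widehat R_{S,\mathcal P}(\theta_t)\to0$ for every compact $\mathcal P$. The following theorems show that the test loss can nevertheless stay large.

### 4.1 Small Batches

**Theorem 1.** *Suppose $\eta m\ge Ck$. There is an admissible problem in dimension $m+2$ on which, with probability at least $0.9$, WSGD$(q,r)$ satisfies*

$$\min\{R(\theta_T),R(\bar\theta_T)\}\ge\frac{c\,\eta}{kE^2}\qquad\text{for all }T\ge3T_1 .$$

During the first $E$ epochs, one coordinate records the sample. This record identifies a sign vector $u$ that no training example penalizes, although a constant fraction of the population does.

Each example then begins to push on a coordinate $j$ of its own. Examples whose coordinates are still untouched have equal losses, apart from a tiny term of sign $u(j)$. That term has a negligible gradient, but it decides the ranking. The coordinates with $u(j)=1$ receive more weight, and the iterate becomes correlated with $u$.

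### 4.2 Large Batches

The bound of Theorem 1 decays with $k$ because the examples in a batch push in orthogonal directions. When $r=0$, a second construction removes this decay.

**Theorem 2.** *Let $r=0$, $k\ge C\ln^2m$ and $\eta\ge1/m$. Let $n$ be an integer with $\max\{C\ln m,\eta m/k\}\le n\le m$. There is an admissible problem in dimension $O(m^2\ln m)$ on which, with probability at least $0.9$, WSGD$(q,0)$ satisfies*

$$\min\{R(\theta_T),R(\bar\theta_T)\}\ge\frac{c\,\eta}{\ln^2m}\cdot\frac nm\qquad\text{for all }T\ge\frac{Cn\ln m}{\eta}.$$

Here many examples push together on $O(\log m)$ two-dimensional registers. A tiny change in the ranking starts an oscillation in a register. The oscillation lasts about $1/\eta$ steps, enlarges the displacement by a factor of order $\eta^{-1/2}$, and then stops by itself.

The set of excited registers serves as an address, and a smooth convex coupling writes one coordinate of $u$ at that address. The registers then decay and are reused. The amplification is what gives the sharp factor $\eta$ in place of $\eta^2$.

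## 5 Theoretical Analysis

### 5.1 Generalization Guarantee of WSGD

**Theorem 3.** *Let the problem be admissible. For independent batches, assume $kT\ge m\ln m$. Then SGD and the generator $G_2$ satisfy*

$$\mathbb ER(\bar\theta_T)\le C\Big(\frac1{\eta T}+\frac{\eta T}{m^2}\Big).$$

*WSGD$(q,r)$ satisfies the same bound with $24\eta$ added.*

The generators $G_1$ and $G_2$ use the same multiset of weights, so the extra term is caused by their dependence on the losses. This is consistent with the observation in [WSGD] that $G_2$ tended to give the lower test loss, although our worst-case examples do not explain that experiment.

### 5.2 The Worst-Case Test Loss

**Corollary 1.**

*(a) Fix $k$, let $r>0$, and use reshuffled batches. For $C/m\le\eta\le1$ and $2m\le T\le m^2$,*

$$\mathcal E(\eta,T)=\Theta\Big(\frac1{\eta T}+\eta\Big),\qquad \inf_{0<\eta'\le1}\mathcal E(\eta',T)=\Theta(T^{-1/2}).$$

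*In this part the constants also depend on $k$.*

*(b) Let $r=0$, with any batch size and either batch scheme. If $\eta\ge C\ln^2m/m$ and $Cm\ln m/\eta\le T\le m^2$, then*

$$c\,\eta/\ln^4m\le\mathcal E(\eta,T)\le C\eta .$$

*(c) Let $r=0$, with any batch size and either batch scheme. If $Cm\ln m\le T\le m^2$, then*

$$\inf_{0<\eta\le1}\mathcal E(\eta,T)\ge\frac{c}{(mT)^{1/3}\ln^2m}.$$

In the ranges of (a) and (c), test loss $O(1/m)$ requires $m^2$ steps up to logarithms. That many steps suffice, by Theorem 3 with $\eta=1/m$. Reshuffled SGD with $\eta=1$ needs only $m$ steps.

A restriction to multi-pass runs is necessary. During the first reshuffled epoch every batch is fresh, so Lemma 1 gives $\mathbb ER(\bar\theta_T)\le1/(2\eta T)$ for WSGD as well.

## 6 Discussion and Conclusion

Rank weighting adds a term of order $\eta$ to the worst-case test loss in the ranges of Corollary 1(a) and, up to logarithms, 1(b). Any theorem showing that WSGD generalizes as well as SGD therefore needs an assumption beyond convexity, smoothness and realizability.

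The constructions depend on $m$, $k$ and $\eta$, and their constants are small. They rely on fine differences between losses, which are of inverse-polynomial scale in Theorem 2 and far finer in Theorem 1. We have not treated negative $r$ or decaying learning rates. For $r>0$ and large $k$, a gap of order $k$ remains between our bounds.

## A Some Properties of WSGD and of the Constructions

**Lemma 1.** *Run (1) on an admissible problem with any nonnegative weights summing to one. Let $\bar\ell_t=\sum_ip_{t,i}\ell(z_i,\theta_t)$. Every common zero $\theta^\circ$ of the training losses satisfies*

$$\|\theta_{t+1}-\theta^\circ\|^2\le\|\theta_t-\theta^\circ\|^2-2\eta\bar\ell_t .$$

*Hence $\sum_t\bar\ell_t\le1/(2\eta)$. Moreover, WSGD converges almost surely to a common zero of the training losses.*

*Proof.* Convexity and smoothness give $\langle\nabla\ell,\theta-\theta^\circ\rangle\ge\ell+\frac12\|\nabla\ell\|^2$ for each training loss. Expand the square, and use Jensen's inequality and $\eta\le1$.

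For WSGD, $\bar\ell_t$ is at least the batch mean. So the losses in the current batch tend to zero. The steps do too, since $\|\nabla\ell\|^2\le2\ell$. Almost surely, infinitely many blocks of $m$ consecutive steps use every example. A limit point of the iterates at the starts of these blocks is a common zero. The distance to it is nonincreasing, so the whole sequence converges. ∎

**Lemma 2.** *Let the functions $f_z\ge0$ be convex and $\eta$-smooth, with a common zero of norm at most $N$. Then $\ell(z,\theta)=f_z(N\theta)/(\eta N^2)$ is admissible, and $N\theta_t$ is the WSGD sequence for $f_z$ with learning rate 1.*

*Proof.* We have $\nabla\ell(z,\theta)=\nabla f_z(N\theta)/(\eta N)$, and the ranks are unchanged. ∎

Both constructions use this scale, in which the iterates have norm at most $2N$. The coordinates include a clock $\tau\in\mathbb R$, a memory $y$, and a vector $x\in\mathbb R^n$, where $C\ln m\le n\le m$. We use the smoothed hinge

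$$\phi_b(v)=\int_{-\infty}^v\min\{1,s_+/b\}\,ds .$$

If $v$ is convex, $\beta$-smooth and $H$-Lipschitz, then $\phi_b\circ v$ is convex and $(H^2/b+\beta)$-smooth.

**The trap.** Each construction specifies a constant $c_1\in(0,1)$ and a threshold $\kappa>0$. Let $\xi=c_1n/(4m)$, and let $M$ be a prime in $[100e^{c_1n/2},200e^{c_1n/2}]$. Draw independent uniform codewords $u_a\in\{\pm1\}^n$ for $a\in\mathbb Z_M$. For $A\subset\mathbb Z_M$, define

$$F_A(x)=\frac\eta4\operatorname{dist}(x,C_A)^2,\qquad C_A=\{x:\langle u_a,x\rangle\le\kappa\ \text{ for all }a\in A\}.$$

This function is convex and $\eta/2$-smooth. Probabilities below include the codewords. By averaging, some fixed choice of codewords then has the claimed success probability.

The sample space $\mathcal Z$ is finite. An example is a *carrier* with probability at least $1/2$. Independently of its other attributes, a carrier has:

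- independent uniform priorities $\rho_t(z)\in\{1,\dots,Q\}$ for $t<T_1$, where $Q=50m^2T_1$;
- a set $A(z)=\{a:(sa+s')\bmod M<\lfloor\xi M\rfloor\}$, where $s,s'$ are independent and uniform in $\mathbb Z_M$.

The events $a\in A(z)$ are pairwise independent, and each has probability in $[\xi/2,\xi]$. Other examples have priorities 0 and $A(z)=\emptyset$. Call an index *free* if it lies in none of the sets $A(z_i)$.

If $\langle u_a,x\rangle\ge\frac32\kappa$ for some $a$, then $\operatorname{dist}(x,C_A)^2\ge\kappa^2/(4n)$ whenever $a\in A$. Every $f_z$ will be $F_{A(z)}$ plus nonnegative terms, so the test loss at such a point satisfies

$$R\ge\frac{c_1\kappa^2}{256\,mN^2}. \tag{2}$$

**Lemma 3.** *The following event $\mathcal G_0$ has probability at least $0.97$. Some index is free. At each $t<T_1$, the training carriers have distinct priorities. If batches are ranked by priority, every training carrier receives positive weight before time $T_1$.*

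*Proof.* Condition on which examples are carriers. The events that the indices are free are pairwise independent, each with probability at least $e^{-2\xi m}\ge100/M$. By Chebyshev's inequality, no index is free with probability at most $0.01$. Equal priorities occur with probability at most $m^2T_1/(2Q)=0.01$.

If $E=1$, every example receives positive weight in the first epoch. Otherwise, break priority ties at random for this calculation. A carrier is then in a top group with probability at least $(1-q)k/m$ per independent batch, or at least $1-q$ per reshuffled epoch. Some carrier is missed with probability at most $me^{-(1-q)E}\le0.01$. ∎

**The recorder.** Let $W\in\mathbb R^{\mathcal Z}$ list the total weight given to each $z$ during the first $T_1$ steps. It belongs to a fixed set $\mathcal W$ of size at most $|\mathcal Z|^{kT_1}$. Let $a(W)$ be the least index outside $\bigcup_{z:W_z>0}A(z)$, or 0 if there is none.

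Choose a linear map $\nu$ and a number $g\in(0,1]$ such that $\|\nu e_z\|\le1$ for all $z$ and $\|\nu W-\nu W'\|\ge g$ for distinct $W,W'\in\mathcal W$. Choose smooth *instructions* $h_{z,W}:\mathbb R\to[-1,1]$ supported in $[T_1-\frac14,N]$, where $N\ge T_1$. Their first two derivatives must be bounded by an absolute constant. Put $K=CN^3(Q+g^{-2})$ and $\epsilon_0=\eta/(100N)$.

**Lemma 4.** *For $0<\epsilon\le c\eta g/(KN^2)$, there are convex functions $\pi_z(\tau,y)\ge0$ that are $\epsilon_0$-Lipschitz, $\epsilon_0$-smooth, and at most $\epsilon_0$ on the ball of radius $2N$.*

*Suppose each loss depends on $(\tau,y)$ only through $\pi_z-\tau$, with derivative (its "slope") in $[0,1]$. Then:*

*(i) The clock is nondecreasing. As long as all positively weighted examples have had slope 1, we have $|\tau_t-t|\le1/8$ for $t\le2N$.*

*(ii) If this slope condition holds before a time $t<T_1$, then a higher priority $\rho_t(z)$ gives a strictly higher $\pi_z(\tau_t,y_t)$.*

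*(iii) If it holds before $T_1$, the first $T_1$ steps do not depend on the instructions. For $T_1\le t\le2N$, the value and gradient of $\pi_z$ at the iterate are those of*

$$\epsilon^3h_{z,W}(\tau)+\pi_0(\tau,y),$$

*where $\pi_0$ depends on neither $z$ nor the instructions. If by such a time the clock has passed the supports of all instructions, this remains true forever.*

The proof is in Appendix C. We first analyze each construction with the terms $F_A$ deleted, and call this the *trap-free run*.

**Lemma 5.** *Condition on the sample and the batches. Suppose they determine $a=a(W)$ in the trap-free run, and that $a$ is free. Let $T'\le\infty$. Suppose that, in this run, every $a'\ne a$ satisfies*

$$\Pr\Big(\sup_{t\le T'}\langle u_{a'},x_t\rangle>\kappa\Big)\le e^{-c_1n}.$$

*Then, with probability at least $0.99$, all training traps vanish along the run up to time $T'$, and the true run agrees with it.*

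*Proof.* We have $Me^{-c_1n}\le0.01$. Outside the union of these events, $x_t\in C_{A(z_i)}$ for all $i$ and $t\le T'$. The traps then change neither the ranks nor the gradients. ∎

We will check the hypothesis with the maximal form of Hoeffding's inequality. For independent uniform signs $\varsigma_i$, the partial sums of $\sum_i\varsigma_ia_i$ ever exceed $s$ with probability at most $\exp(-s^2/(2\sum_ia_i^2))$.

## B Proof of the Theorems

### B.1 Proof of Theorem 1

**Construction.** Take $n=m$ and

$$\delta=\tfrac12(1-r)\min\{q,1-q\},\quad\alpha=\frac\delta{400},\quad L=\Big\lfloor\frac{\alpha(1-q)m}{100k}\Big\rfloor,\quad b=\alpha L,\quad\sigma^2=\frac{\eta b}8,$$

$$N_1=T_1+b,\quad N_2=T_1+\tfrac L2+4b,\quad N=\lceil N_2\rceil+2,\quad\kappa=15\sigma b,\quad c_1=\frac{\alpha^3(1-q)^2}{400}.$$

Since $\eta m\ge Ck$, we may assume that $\eta b$ is as large a constant as we need.

Every example is a carrier and has a uniform coordinate $j\in\{1,\dots,m\}$. Let $\nu$ be a scalar functional that is injective on the finite set $\mathcal W$, scaled so that $|\nu e_z|\le1$. The dimension is then $m+2$. Choose instructions with $h_{z,W}=u_{a(W)}(j)$ on $[T_1-\frac18,N-1]$, and any $\epsilon$ allowed by Lemma 4. Define

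$$f_z=\tfrac12\phi_b(v_1)+\tfrac12\phi_b(v_2)+F_{A(z)}(x),$$

$$v_1=N_1-\tau+\pi_z+\sigma x_j,\qquad v_2=N_2-\tau+\pi_z-\sigma x_j .$$

The smoothness constant is at most $(4+\sigma^2)/b+\epsilon_0+\eta/2\le\eta$. The point $(\tau,y,x)=(N,0,0)$ is a common zero, so Lemma 2 applies.

Consider the trap-free run. Write $X=2x/\sigma$, and let $s_{1,i},s_{2,i}\in[0,1]$ be the two hinge derivatives of example $i$. One step gives

$$\Delta X=\sum_ip_{t,i}(s_{2,i}-s_{1,i})e_{j_i},\qquad\Delta\tau=\sum_ip_{t,i}\frac{s_{1,i}+s_{2,i}}2(1\pm\epsilon_0). \tag{3}$$

**Recording.** By induction and Lemma 4(i), both derivatives equal 1 for $t<T_1$. So $x$ stays zero, and by Lemma 4(ii) the ranks follow the priorities. On $\mathcal G_0$, the index $a(W)$ is therefore free and is determined by the sample and the batches. Write $u=u_{a(W)}$.

**The window.** Consider the $L$ steps from $T_1$ to $T_2=T_1+L$. List each batch in random order, which gives $kL$ slots. Call a slot *stale* if its coordinate occurs in an earlier slot, and *fresh* otherwise.

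Two slots share a coordinate with probability at most $2/m$. By Markov's inequality, with probability at least $0.99$,

$$w\cdot\#\{\text{stale slots}\}\le100w(kL)^2/m\le b. \tag{4}$$

Condition on a sample and batches that satisfy $\mathcal G_0$ and (4).

Call a step of the window *early* if $\tau_t<N_1+1$. In an early step $v_1+v_2\ge N_2-N_1-2\ge2b$. So one of the derivatives equals 1 for every example, and $\Delta\tau\ge(1-\epsilon_0)/2$. There are thus at most $3b$ early steps.

A fresh slot has $x_j=0$, so it has $s_1=0$ outside the early steps. By (3) and (4), $\tau_t\le T_1+L/2+3b=N_2-b$ throughout the window. Hence every fresh slot has $s_2=1$. This in turn gives $\tau_{T_2}\ge T_1+L/2-b=N_2-5b$.

Let $X_t^0$ be the sum of $p_{t',i}e_{j_i}$ over the fresh slots at steps $t'<t$. Early steps and stale slots are the only sources of error, so

$$\|X_t-X_t^0\|_1\le4b\qquad(T_1\le t\le T_2). \tag{5}$$

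**After the window.** Let $H=N_2-N_1$. Since $v_2-v_1=H-2\sigma x_j$, the number $\sigma x_j$ can rise only when it is below $H/2$, and can fall only when it is above $H/2$. It changes by at most $\sigma^2/2\le H/2$ per step, so it stays in $[0,H]$.

It follows that $v_1,v_2\le N_2-\tau+\epsilon_0$, and so $\tau_t\le N_2+2$ for all $t$. The clock therefore advances by at most $6b$ after $T_2$. By (3), $\|\Delta X\|_1\le4\Delta\tau$. Hence

$$\|X_t-X^0_{T_2}\|_1\le28b\qquad(t\ge T_2). \tag{6}$$

**Correlation with $u$.** By Lemma 4(iii), fresh slots with $u(j)=1$ outrank fresh slots of the same batch with $u(j)=-1$. Let $\Phi(s)$ be the sum of the $s$ largest normalized weights. Suppose batch $t$ has $n_t^+$ fresh positive slots and $n_t$ stale slots. The fresh positive slots lie in the top $n_t^++n_t$ positions, so

$$\langle u,X^0_{t+1}-X^0_t\rangle\ge2\Phi(n_t^++n_t)-1-2wn_t .$$

Give each stale slot an auxiliary independent sign, and let $Z_t=2\Phi(\text{number of positive slots})-1$. The right-hand side above is at least $Z_t-2wn_t$. Fresh coordinates are distinct, so the $Z_t$ are i.i.d. in $[-1,1]$.

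The variable $Z_t$ is the largest correlation between $k$ uniform signs and a permutation of the weights. Form $k\min\{q,1-q\}$ disjoint pairs, each with one large and one small weight, and optimize only within pairs. Each pair contributes at least $(1-r)/(2k)$ in expectation, and unpaired weights contribute zero. Thus $\mathbb EZ_t\ge\delta$.

By Hoeffding's inequality, $\sum_tZ_t\ge\delta L/2=200b$ with probability at least $1-e^{-\delta^2L/8}\ge0.99$. Then (4) and (6) give $\langle u,X_t\rangle\ge170b$ for all $t\ge T_2$.

This correlation is zero before the window and at least $-L$ inside it. For $T\ge3T_1\ge2T_2$ we obtain $\langle u,\bar X_T\rangle\ge85b-L^2/T\ge84b$. Both $x_T$ and $\bar x_T$ therefore have inner product at least $42\sigma b\ge\frac32\kappa$ with $u$.

**The other codewords.** By Lemma 4(iii), $X^0$ depends on the codewords only through $u$. Its increments lie on distinct coordinates, and their squares sum to at most $wL$. For $a'\ne a(W)$,

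$$\Pr\Big(\max_t\langle u_{a'},X_t^0\rangle>b\Big)\le e^{-b^2/(2wL)}\le e^{-c_1m}.$$

Outside this event, (5) and (6) give $\langle u_{a'},x_t\rangle\le29\sigma b/2\le\kappa$ for all $t$. Lemma 5 applies with $T'=\infty$.

The total failure probability is at most $0.06$. Since $b\ge cm/k$ and $N\le CEm/k$, inequality (2) gives $R\ge c\eta b^3/(mN^2)\ge c\eta/(kE^2)$. ∎

### B.2 Proof of Theorem 2

**Parameters.** Let $n_0=\lceil16\ln m\rceil$ and $D=4n_0$. Choose addresses $I_1,\dots,I_n\subset\{1,\dots,D\}$ of size $n_0$ whose pairwise intersections have size at most $n_0/2$. To see that they exist, pick one uniform element from each of $n_0$ blocks of four. A given pair fails with probability at most $e^{-n_0/8}\le m^{-2}$.

Set

$$\varrho=\tfrac12\min\{q,1-q\},\quad\mu=\frac{\varrho}{6D(1-q)},\quad\gamma^2=\frac\eta{1000},\quad\omega=\frac{\gamma^2}{100},\quad L=\Big\lceil\frac{100\ln m}\omega\Big\rceil,$$

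$$b=T_2=T_1+nL,\quad N=2T_2+2,\quad T_3=T_2+2bN,$$

$$\sigma^2=\frac{\eta b}8,\quad\lambda=\sigma\mu,\quad\Lambda=\frac{\lambda\sqrt{n_0}}\gamma,\quad\kappa=10^{-4}\Lambda n,\quad c_1=\tfrac12\cdot10^{-8}.$$

The assumptions give $b\asymp N\asymp n\ln m/\eta$ and $N\le m^3$. They also give $1\le\sigma\lambda\le m^3$ and $1\le\Lambda^2\asymp b/\ln m$.

**Examples.** With probability $1-\varrho$ an example is a carrier. Otherwise it is a *pusher*, with three independent attributes:

- a uniform register $l\in\{1,\dots,D\}$;
- a uniform sign $\iota$;
- an offset $o$, equal to 0 with probability $1/3$ and otherwise uniform on $\{0.001,0.002,\dots,2\}$.

Since $r=0$, distinct elements of $\mathcal W$ are at distance at least $w$. Also $\ln|\mathcal Z|=O(m)$ and $kT_1=O(m\ln m)$. The Johnson–Lindenstrauss lemma maps any $s$ points linearly into dimension $O(\ln s)$ while multiplying their distances by factors in $[\frac12,1]$. Applied to $\mathcal W\cup\{0\}\cup\{e_z\}$, it supplies $\nu$ with $g=w/2$ in dimension $O(m^2\ln m)$.

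Any $\epsilon\in[m^{-30},2m^{-30}]$ is now allowed in Lemma 4. Put $\zeta=\epsilon^3/(2\sigma\lambda)$, so that $m^{-94}\le\zeta\le10^{-4}$.

Round $j\in\{1,\dots,n\}$ consists of the $L$ steps starting at $t_j=T_1+(j-1)L$. A pusher with register $l$ and sign $+1$ has the instruction

$$h_{z,W}(\tau)=\sum_{j:\ l\in I_j,\ u_{a(W)}(j)=1}\psi(\tau-t_j).$$

Here $\psi:\mathbb R\to[0,1]$ is a fixed smooth even function, equal to 1 on $[-\frac18,\frac18]$ and to 0 outside $[-\frac14,\frac14]$. All other instructions are zero.

**Losses.** Register $l$ has the two Euclidean coordinates $\lambda U_l$ and $\lambda V_l/\gamma$. Write $x=\Lambda X$, and let $\bar V_j$ be the mean of $V_l$ over $l\in I_j$. Let $\mathcal K$ be the set of points $(\lambda V/\gamma,x)$ with $\bar V_j-X_j\le0.4$ for all $j$. Define

$$f_z=\phi_b(2T_2-\tau+\pi_z+\sigma\lambda d_z)+\omega\|\lambda U\|^2+\frac\omega2\|\lambda V/\gamma\|^2+\omega\operatorname{dist}\big((\lambda V/\gamma,x),\mathcal K\big)^2+F_{A(z)}(x).$$

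Here $d_z=0$ for a carrier, and $d_z=\iota U_l-V_l-o-\zeta$ for a pusher.

The smoothness constant is at most $(4+2\sigma^2)/b+\epsilon_0+4\omega+\eta/2\le\eta$. The point with $\tau=N$ and all other coordinates zero is a common zero.

**Typical batches.** For a batch, let $Y_{l,\iota}(v)$ be $w/\mu$ times the number of its pushers of type $(l,\iota)$ with $o<v$. For $0<v\le2$, its mean is within $0.001$ of $1+v$.

Each batch consists of $k$ i.i.d. examples, and these counts have mean $\Theta(k/D)$. Since $k\ge C\ln^2m$, Chernoff's bound and a union bound over polynomially many counts show the following with probability at least $0.99$. Every batch up to time $T_3$ has at most $2\varrho k$ pushers, and satisfies

$$|Y_{l,\iota}(v)-(1+v)|\le0.002\qquad\text{for all }l,\ \iota\text{ and }0<v\le2. \tag{7}$$

Condition on a sample and batches for which this event and $\mathcal G_0$ hold. Every such batch has enough carriers to fill the top group, and few enough pushers for all of them to fit in it.

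Consider the trap-free run. For $t<T_1$, the pushers rank below the carriers and get weight zero. Thus $U,V,X$ stay zero, every carrier is recorded, and $a(W)$ is free. Write $u=u_{a(W)}$.

**The firing rule.** For $T_1\le t<T_2$, all carriers have the same loss and slope 1. Say that a pusher *fires* if its loss exceeds theirs. By Lemma 4(iii), this happens exactly when

$$o<\iota U_l-V_l-\zeta. \tag{8}$$

The one exception is at a time $t_j$ with $u(j)=1$. At that time, for $l\in I_j$ and $\iota=+1$, the term $-\zeta$ becomes $+\zeta$.

The values of $U$ and $V$ before $T_2$ are determined by integer counts of weighted pushers, through a recursion that does not involve $\epsilon$. They therefore lie in a finite set independent of $\epsilon$. We choose $\epsilon$ so that equality never occurs in either version of (8). Firing pushers then have weight $w$ and slope 1, and the other pushers have weight zero. In particular, Lemma 4(i) holds up to $T_2$.

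Suppose no constraint of $\mathcal K$ other than the $j$-th is violated. Projection onto the $j$-th half-space lowers $V$ and raises $X$, so it lands in $\mathcal K$. Put $e=(\bar V_j-X_j-0.4)_+$, and let $Y_{l,\pm}$ be the normalized counts of firing pushers. The update is then

$$\begin{aligned}U_l'&=(1-2\omega)U_l-Y_{l,+}+Y_{l,-},\\ V_l'&=(1-\omega)V_l+\gamma^2(Y_{l,+}+Y_{l,-})-\omega e\,\mathbb I_{[l\in I_j]},\\ X_j'&=X_j+\omega e.\end{aligned} \tag{9}$$

**One round.** Suppose that at time $t_j$ we have $X\ge0$ and $X_j=0$, and that $|U_l|\le\zeta/4$ and $0\le V_l\le\zeta/4$ for all $l$. We claim three things about round $j$:

- The same register bounds hold at its end.
- Among the coordinates of $X$, only $X_j$ changes, and it is nondecreasing.
- $X_j$ ends in $[0.001,0.11]$ if $u(j)=1$, and stays zero otherwise.

If $u(j)=-1$, nothing fires and the registers decay. So let $u(j)=1$. Registers outside $I_j$ again only decay. The argument below maintains $0\le V_l\le0.51$. This gives $\bar V_{j'}<0.4$ for every $j'\ne j$, so (9) applies. It also gives $e\le0.11$ and $X_j\le0.11$.

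*Oscillation.* Fix $l\in I_j$ and drop the subscript. At time $t_j$, the positive pushers fire with $v\in[\zeta/2,2\zeta]$, so $U'=-1\pm0.005$.

At a later step with $|U|>V+\zeta$, only pushers of sign $\iota=\operatorname{sign}U$ fire, with $v=|U|-V-\zeta$. By (7) and (9),

$$\iota U'=(1-2\omega)|U|-(1+|U|-V-\zeta)\pm0.002=-(1-V)\pm0.004 .$$

In both cases the normalized count lies in $[0.99,2.1]$. Hence every firing step satisfies

$$0.9\gamma^2\le V'-V\le2.1\gamma^2,\qquad\big||U'|-(1-V')\big|\le0.01 .$$

The second inequality keeps $v\le2$ at the next step. It also shows that firing continues if $V'<0.49$ and stops if $V'>0.505$. So the register stops within $\gamma^{-2}$ steps, with $V\in[0.49,0.51]$.

*No restart.* Suppose $|U|<V+\zeta$ and $e\le V$. Then $V'\ge(1-2\omega)V$, and so $|U'|<V'+\zeta$. It suffices to check that $e\le V$ for every stopped register.

A stopped register loses at most $0.62\omega$ per step. It therefore has $V\ge0.47$ during the first $\lceil\gamma^{-2}\rceil$ steps of the round. At the end of those steps, all registers in $I_j$ have stopped and lie in $[0.47,0.51]$. By (9), their differences then contract. From then on, $e>0$ implies $\bar V_j>0.4$, and hence $V_l>0.36>e$ for all $l\in I_j$.

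*Writing and reset.* During the next $\lfloor0.05/\omega\rfloor$ steps, $\bar V_j\ge0.439$. In that period $e\ge0.03$ as long as $X_j\le0.009$, so $X_j$ reaches $0.001$.

Once all registers have stopped, $|U_l|$ and $V_l$ shrink by a factor of at most $1-\omega$ per step. Since $L\ge\lceil\gamma^{-2}\rceil+\omega^{-1}\ln(4/\zeta)$, both end below $\zeta/4$. This proves the claim.

**Termination.** From $T_2$ to $T_3$ all instructions vanish. Each pusher's hinge argument stays below that of the carriers. Consequently, each pusher has weight zero or hinge derivative zero. The registers decay and $x$ is constant.

While $\tau\le2T_2-1$, the clock advances by at least $1/(2b)$ per step. It does not exceed $2T_2+2$ in this period. Therefore $|\tau_{T_3}-N|\le3$.

The run up to $T_3$ depends on the codewords only through $u$. For $a'\ne a(W)$, the number $\langle u_{a'},X_t\rangle$ always lies between consecutive partial sums of $\sum_ju_{a'}(j)X_{T_2,j}$. It exceeds $10^{-4}n$ with probability at most $e^{-c_1n}$. Lemma 5 applies with $T'=T_3$.

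On the event of Lemma 5, take the iterate at time $T_3$ and set $\tau=N$ and $U=V=0$. The result is a common zero of the true training losses, at distance at most 4 from that iterate. By Lemma 1, the true run has $\|x_t-x_{T_3}\|\le4$ for all $t\ge T_3$.

With probability at least $0.99$, at least $n/3$ entries of $u$ are positive. Then $\langle u,X_t\rangle\ge0$ for $t\le T_2$, and $\langle u,X_t\rangle\ge n/3000-4\sqrt n$ afterwards. For $T\ge2T_2$, both $x_T$ and $\bar x_T$ have inner product at least $\frac32\kappa$ with $u$.

The total failure probability is at most $0.06$, and (2) gives

$$R\ge\frac{c\Lambda^2n^2}{mN^2}\ge\frac{c\,\eta n}{m\ln^2m}.\qquad∎$$

### B.3 Proof of Theorem 3

Condition on the batches, and write $\ell_i=\ell(z_i,\cdot)$. Let $\theta^i_t$ be the run with $\ell_i$ replaced by the zero function, using the same randomness. This run is independent of $z_i$. Define

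$$\Delta_i=\max_{t\le T}\|\theta_t-\theta_t^i\|,\qquad J_i=2\eta w\sum_{t<T:\,i\in B_t}\sqrt{2\ell_i(\theta_t)} .$$

For SGD and $G_2$, both runs use the same weights. A gradient step of size at most 1 on a convex 1-smooth function is nonexpansive, so $\Delta_i\le J_i$.

For WSGD, let $g_t$ and $g_t^i$ be the update directions of the two runs. Then $g_t^i$ is a subgradient of the modified batch objective, which is the maximum of the weighted loss over permutations of the weights. This objective is convex.

We construct a subgradient $\tilde g_t$ of the same objective at $\theta_t$. Keep the weights of the original run, with one exception. If $i$ is in the top group, exchange its weight with that of the largest loss in the bottom group. That loss is at most $\ell_i(\theta_t)$. Hence

$$\|g_t-\tilde g_t\|\le2w\sqrt{2\ell_i(\theta_t)}\;\mathbb I_{[i\in B_t]}.$$

Monotonicity of subgradients gives

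$$\|\theta_{t+1}-\theta^i_{t+1}\|^2\le\|\theta_t-\theta_t^i\|^2+2\eta\|g_t-\tilde g_t\|\Delta_i+\eta^2\|g_t-g_t^i\|^2 .$$

We have $\|g_t\|^2\le2\bar\ell_t$, and the same holds in the modified run. By Lemma 1, the last terms sum to at most $4\eta$. Thus $\Delta_i^2\le2J_i\Delta_i+4\eta$, and so $\Delta_i^2\le4J_i^2+8\eta$.

A nonnegative 1-smooth function satisfies $\ell(\theta)\le2\ell(\theta')+\|\theta-\theta'\|^2$. Apply this twice, together with $\mathbb ER(\theta_t^i)=\mathbb E\ell_i(\theta_t^i)$, to obtain

$$\mathbb ER(\theta_t)\le4\,\mathbb E\ell_i(\theta_t)+3\,\mathbb E\Delta_i^2 . \tag{10}$$

Let $\Psi=\sum_{t<T}\sum_{i\in B_t}\ell_i(\theta_t)$. The weighted loss $\bar\ell_t$ equals the batch mean for SGD, dominates it for WSGD, and equals it in conditional expectation for $G_2$. So Lemma 1 gives $\mathbb E\Psi\le k/(2\eta)$.

Let $n_i$ count the uses of example $i$, and put $n_*=\max_in_i$. By Cauchy–Schwarz, $\sum_in_iJ_i^2\le8\eta^2w^2n_*^2\Psi$. Averaging (10) over $t<T$ and $i\in B_t$, and using convexity of $R$, we find

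$$\mathbb ER(\bar\theta_T)\le\frac2{\eta T}+\frac{48\eta w^2n_*^2}T+24\eta .$$

The last term is absent for SGD and $G_2$.

Under reshuffling, $n_*\le kT/m+1$, and the resulting term of order $\eta/(k^2T)$ is absorbed by $1/(\eta T)$. For independent batches, $\Pr(n_*\ge s)\le m2^{-s}$ when $s\ge6kT/m$. Since $kT\ge m\ln m$, this gives $\mathbb En_*^2\le C(kT/m)^2$. Both cases yield the stated bound. ∎

### B.4 Proof of Corollary 1

Give every example the loss $\frac a2(\theta-1)^2$ with $a=\min\{1,1/(2\eta T)\}$. Then $\theta_t\le1/2$ for $t\le T$, so

$$\mathcal E(\eta,T)\ge\tfrac1{16}\min\{1,1/(\eta T)\}. \tag{11}$$

For $T\le m^2$, the term $\eta T/m^2$ in Theorem 3 is at most $\eta$.

(a) The first formula follows from Theorems 1 and 3 and from (11). It is minimized at $\eta\asymp T^{-1/2}$. For $\eta<C/m$, (11) is already at least $cT^{-1/2}$.

(b) The upper bound is Theorem 3. For the lower bound, use Theorem 1 if $k<C\ln^2m$, and Theorem 2 with $n=m$ otherwise.

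(c) Let $s=(mT)^{1/3}$, so that $\sqrt T\le s\le m$. If $\eta T\le Cs\ln^2m$, use (11). Otherwise $\eta\ge C\ln^2m/s$ and $\eta^2T/m\ge\ln^4m/s$. If $k<C\ln^2m$, Theorem 1 gives $c\eta/\ln^4m$. For larger $k$, Theorem 2 with $n=\min\{m,\lfloor\eta T/(C\ln m)\rfloor\}$ gives

$$c\min\Big\{\frac{\eta}{\ln^2m},\ \frac{\eta^2T}{m\ln^3m}\Big\}.$$

Each of these bounds is at least $c/(s\ln^2m)$. ∎

## C The Details of the Recorder

*Proof of Lemma 4.* Let $\psi$ be the bump function from Section B.2. Define

$$\pi_0(\tau,y)=\epsilon K\Big(\sqrt{1+\tau^2}+\sqrt{1+\|y\|^2}\Big),$$

$$\pi_z=\pi_0+\epsilon\,\phi_{1/4}\big(T_1-\tfrac12-\tau-\langle\nu e_z,y\rangle\big)+\epsilon\sum_{t<T_1}\rho_t(z)\psi(\tau-t)+\epsilon^3\sum_{W'\in\mathcal W}h_{z,W'}(\tau)\,\psi\Big(\frac{\|y-\epsilon\nu W'\|}{\epsilon g}\Big).$$

We call the last three parts the writing, priority and reading terms. Within each sum, the supports are disjoint.

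**Regularity.** The writing term is convex. The priority term depends only on $\tau$, vanishes for $|\tau|>N$, and has second derivative $O(\epsilon Q)$. The reading term vanishes unless $|\tau|\le N$ and $\|y\|\le1$, and its Hessian has norm $O(\epsilon/g^2)$.

The Hessian of $\pi_0$ is positive definite and block diagonal. Its $\tau$ block is at least $c\epsilon K/N^3$ for $|\tau|\le N$, and its $y$ block is at least $c\epsilon K$ for $\|y\|\le1$. The choice of $K$ therefore makes $\pi_z$ convex. It is nonnegative because $\pi_0\ge2\epsilon K\ge\epsilon^3$.

The Lipschitz and smoothness constants of $\pi_z$ are $O(\epsilon K)$. On the ball of radius $2N$ its values are $O(\epsilon KN)$. All of these are at most $\epsilon_0$.

**Part (i).** Each step changes the clock by the weighted mean of the slopes times $1\pm\epsilon_0$, and $2N\epsilon_0\le1/8$.

**Part (ii).** Suppose $t<T_1$, $|\tau_t-t|\le\frac18$ and $\|y_t\|\le\frac18$. Then the writing term is in its linear part, the priority term equals $\epsilon\rho_t(z)$, and the reading term vanishes. Thus

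$$y_{t+1}=\Big(1-\frac{\epsilon K}{\sqrt{1+\|y_t\|^2}}\Big)y_t+\epsilon\sum_ip_{t,i}\,\nu e_{z_i}.$$

By induction, $\|y_t\|\le\epsilon t\le\frac18$. The writing terms of two examples differ by at most $2\epsilon^2T_1<\epsilon$, so distinct priorities decide the order.

**Part (iii).** The first $T_1$ steps do not involve the reading term, and they give $\|y_{T_1}-\epsilon\nu W\|\le\epsilon^2KT_1^2$.

From then on $\tau_t\ge T_1-\frac18$. While $\|y_t-\epsilon\nu W\|\le\epsilon g/8$, the writing and priority terms vanish, and the reading term has the value and gradient of $\epsilon^3h_{z,W}(\tau)$. Only $\pi_0$ then moves $y$. It shrinks $\|y\|$ and moves $y$ by at most $\epsilon^2KT_1$ per step.

Up to time $2N$, the distance from $y_t$ to $\epsilon\nu W$ is therefore at most $2\epsilon^2KN^2\le\epsilon g/8$, which closes the induction. Once the clock has passed the supports of all instructions, the reading term is zero for every $y$. The norm of $y$ keeps shrinking, so only $\pi_0$ remains. ∎
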